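# The Distribution of the Resistant Line Slope for Arbitrary Carriers

Claude

*Autonomous unpublished manuscript*

### Abstract

The slope of Tukey's resistant line is known to be asymptotically normal when the carrier $X$ has a finite mean and the error density is continuous and positive at its median. We remove the moment condition and bound the error of approximation. For i.i.d. errors with any distribution, and any design with strictly separated outer groups, the distribution function of the slope lies within $C/\sqrt N$ of an explicit Gaussian probability. Here $N$ is comparable to the smaller group size and $C$ is absolute. If the error distribution function is continuous, with a positive derivative at its median, a one-dimensional normal approximation holds uniformly over all designs. Its error is $O(N^{-1/2})$ when the density is bounded and Lipschitz at the median. For continuous errors as above, i.i.d. carriers and fixed group proportions, the slope is asymptotically normal if and only if $E\min(|X|,x)$ varies slowly. Every nondegenerate limit of its rescaled error is then a signed power of a Gaussian variable, with a scale that may depend on the sign. The results extend to lines built from bounded monotone M-estimators.

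**Key Words:** Resistant line, Brown-Mood regression, Berry-Esseen theorem, heavy-tailed carrier, regular variation, M-estimator.

## 1. INTRODUCTION AND SUMMARY

The resistant line of Tukey (1971) sorts bivariate data on $x$, sets the middle group aside, and chooses the slope $\hat b$ that equalizes the median residuals of the two outer groups. Replacing the median by an M-estimator gives the $\psi$-resistant lines of Johnstone and Velleman (1983, 1985). These methods are meant to tolerate wild values of $x$ as well as of $y$.

Their sampling theory covers only part of that purpose. Let $Y=\alpha+\beta X+\varepsilon$, with $X$ and $\varepsilon$ independent, and let each outer group hold a fraction $p$ of the data. Theorem 4.3 of Johnstone and Velleman (1983) states that

$$
\sqrt n(\hat b-\beta)\ \Rightarrow\ \mathrm{Gau}\big(0,\{2p\,g^2(0)(\mu_R-\mu_L)^2\}^{-1}\big). \tag{1.1}
$$

It assumes that $E|X|<\infty$ and that the error density $g$ is continuous and positive at its median $0$. Here $\mu_L$ and $\mu_R$ are the means of $X$ in the outer groups. The theorem gives no rate of convergence, and it does not cover Cauchy carriers.

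This article strengthens (1.1) in three ways.

1. **A finite-sample bound** (§2). For every error distribution and every design with strictly separated groups, the distribution function of $\hat b$ is within $C/\sqrt N$ of a Gaussian probability. The order cannot be improved.

2. **A normal approximation for all carriers** (§3). For continuous errors that are regular at the median, $P(\hat b-\beta\le c)$ is close to $\Phi(2\sqrt N\,D(c))$ for an explicit function $D$, uniformly over fixed designs and carrier distributions. If the density is also bounded and Lipschitz at the median, and the group sizes are $\lfloor np\rfloor$, then $EX^2<\infty$ gives the rate $n^{-1/2}$ in (1.1).

3. **The limit laws** (§4). For continuous errors that are regular at the median, and fixed group proportions, we give the exact condition on $X$ for asymptotic normality. We also identify every possible limit of $(\hat b-\beta)/a_n$.

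Throughout, the errors are i.i.d. and $\psi$ is fixed, bounded and monotone. We do not treat estimated scale or unbounded scores, and we do not evaluate the constants. Proofs are in the appendices.

### Precedent Literature

Brown and Mood (1951) used two groups. Hill (1962) proved asymptotic normality of their estimator, and Kildea (1981) did so for weighted versions with fixed carriers. The closest result to ours is (1.1), together with its extension to monotone $\psi$ in Appendix 3 of Johnstone and Velleman (1983). We take from that appendix the reduction to two independent location estimates and the use of the Berry-Esseen theorem within each group.

For a sample quantile, Smirnov (1949) classified the limit laws, which include signed powers of a Gaussian variable, and Reiss (1974) obtained a Berry-Esseen bound. Knight (1998) found related limits for $L_1$ regression. In those classifications the non-normal laws come from irregular errors. In our §4 the errors are regular and the carriers are responsible, although the argument follows Smirnov's pattern. Under design and smoothness conditions, Portnoy (2012) approximated regression quantiles to within logarithmic factors of $n^{-1/2}$. Cai, Li and Xu (2026) give Berry-Esseen bounds for Catoni-type regression.

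Heavy-tailed carriers are known to speed up other estimators; see Davis, Knight and Liu (1992) and Kurz-Kim, Rachev and Samorodnitsky (2005). Balkema and Embrechts (2018) compare several line fits, some based on medians, for Pareto carriers, largely by simulation. We know of no earlier error bound for the resistant line, and no earlier description of its limit laws when $E|X|=\infty$.

## 2. THE SLOPE IN FINITE SAMPLES

### 2.1 Definitions

Let $y_i=\alpha+\beta x_i+\varepsilon_i$, where the $x_i$ are fixed and the $\varepsilon_i$ are i.i.d. with distribution function $G$. Let $L$ and $R$ be disjoint, nonempty sets of indices, of sizes $n_L$ and $n_R$, with $x_j\le x_i$ for $j\in L$, $i\in R$. The groups are *separated* if all these inequalities are strict. Put

$$N=(1/n_L+1/n_R)^{-1},$$

which lies between $\tfrac12\min(n_L,n_R)$ and $\min(n_L,n_R)$.

Let $\psi$ be nondecreasing and left continuous, scaled so that $\psi(\infty)-\psi(-\infty)=1$. The function

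$$\Lambda(t)=-E\psi(\varepsilon-t)$$

is nondecreasing and right continuous. We always assume one of the following.

- (i) $\Lambda(0)=0$ and $\sigma^2=E\psi^2(\varepsilon)>0$.
- (ii) $\psi(u)=1\{u>0\}-\frac12$ and $G$ is arbitrary. Then $\Lambda=G-\frac12$, and we set $\sigma=\frac12$.

In both cases $\sigma\le\frac12$. The letter $C$ denotes constants that depend only on $\sigma$, and so are absolute in case (ii).

Let $T(z_1,\dots,z_k)$ be the midpoint of $\sup\{t:\sum\psi(z_i-t)>0\}$ and $\inf\{t:\sum\psi(z_i-t)<0\}$. In case (ii) this is the usual median. Since $T$ is monotone and translation equivariant,

$$h(b)=T(y_i-bx_i:i\in R)-T(y_j-bx_j:j\in L)$$

is continuous and nonincreasing. The slope estimate is $\hat b=\inf\{b:h(b)\le0\}\in[-\infty,\infty]$. For separated groups it is the unique zero of $h$.

### 2.2 A Gaussian Approximation

Fix a real number $c$. Writing $\operatorname{ave}$ for an average over a group, define

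$$\Lambda_L(t)=\operatorname{ave}_L\Lambda(t+cx_j),\qquad \Lambda_R(t)=\operatorname{ave}_R\Lambda(t+cx_i).$$

With $Z_1,Z_2$ independent standard Gaussian variables and $\inf\emptyset=\infty$, put

$$T_L^*=\inf\{t:\Lambda_L(t)\ge\sigma Z_1/\sqrt{n_L}\},\qquad T_R^*=\inf\{t:\Lambda_R(t)\ge\sigma Z_2/\sqrt{n_R}\},$$

and let $\Pi(c)=P(T_R^*\le T_L^*)$. Geometrically, $\Pi(c)$ is the Gaussian measure of the region beneath the monotone curve $t\mapsto(\sqrt{n_L}\Lambda_L(t),\sqrt{n_R}\Lambda_R(t))/\sigma$.

**Theorem 2.1.** *If the groups are separated, or if $\Lambda$ is continuous, then*

$$\sup_c|P(\hat b-\beta\le c)-\Pi(c)|\le C N^{-1/2}.$$

**Remarks.** 1) Neither location estimate need be close to its Gaussian counterpart, because carriers spread within a group can change the variance of its score sum. However, such spread also pulls the two groups apart, and then their comparison is almost certain. Inequality (A.3) makes this precise.

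2) The order is sharp. Take the median, errors $\pm1$ with equal probability, $n_L=n_R=m$ even, and carriers $0$ on $L$ and $1$ on $R$. Then $\hat b-\beta$ has an atom at $1$ of mass $\pi_m(1-\pi_m)$, where $\pi_m=\binom m{m/2}2^{-m}\asymp m^{-1/2}$. But $\Pi$ is constant on $(0,2)$.

### 2.3 Random Carriers

In the random model, $X_1,\dots,X_n$ are i.i.d., nondegenerate and independent of the errors, with left continuous quantile function $Q$. The groups contain the $n_L$ smallest and $n_R$ largest carriers, and ties are broken without reference to the errors. The sizes may depend on the carriers. Given nominal proportions $p_L,p_R>0$ with $p_L+p_R\le1$, put

$$\tau=\min\Big\{1,\ \Big|\frac{n_L}{np_L}-1\Big|+\Big|\frac{n_R}{np_R}-1\Big|\Big\},\qquad \kappa=\frac{(1/p_L+1/p_R)^{-1/2}}{\sigma}.$$

When they exist, $\mu_L$ and $\mu_R$ denote the averages of $Q$ over $(0,p_L)$ and $(1-p_R,1)$.

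The one-group bound behind Theorem 2.1 already extends (1.1) to errors whose density vanishes, jumps or is infinite at the median.

**Proposition 2.2.** *Let $s,\gamma_+,\gamma_->0$ and $\Lambda_0(u)=\gamma_+(u^+)^s-\gamma_-(u^-)^s$. Suppose that $\Lambda(u)\sim\Lambda_0(u)$ as $u\to0$, that $E|X|^s<\infty$, and that $\tau\to0$ in probability with $p_L,p_R$ fixed. Then, for each $c$,*

$$P\{n^{1/(2s)}(\hat b-\beta)\le c\}\to P(t_R\le t_L),$$

*where $t_L$ and $t_R$ solve*

$$\int_0^{p_L}\Lambda_0(t_L+cQ(w))\,dw=\sigma\sqrt{p_L}\,Z_1,\qquad \int_{1-p_R}^1\Lambda_0(t_R+cQ(w))\,dw=\sigma\sqrt{p_R}\,Z_2 .$$

Here $u^+$ and $u^-$ are the positive and negative parts. For $s=1$ and $\gamma_\pm=\gamma$ the limit is $\Phi(\kappa\gamma(\mu_R-\mu_L)c)$, which includes (1.1). We now dispense with moments altogether.

## 3. A NORMAL APPROXIMATION FOR ALL CARRIERS

### 3.1 Conditions on the Errors

We use two conditions, of which the second implies the first.

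- **(S1)** $\Lambda$ is continuous, $\Lambda(0)=0$, and $\gamma=\Lambda'(0)$ exists and is positive.
- **(S2)** In addition, $\Lambda$ is absolutely continuous and $|\Lambda'(u)-\gamma|\le K\min(|u|,1)$ almost everywhere, for some $K$.

For the median, (S1) says that $G$ is continuous with a positive derivative $\gamma=g(0)$ at its median $0$. Condition (S2) adds that the density is bounded and Lipschitz at that point.

Appendix 2 shows that under (S1) there is a concave nondecreasing function $\eta$ on $[0,\infty)$, with $\eta(0+)=0$, such that

$$|\Lambda(z+t)-\Lambda(z)-\gamma t|\le\eta(\gamma|t|)\,\{\gamma|t|+|\Lambda(z)|\}\quad\text{for all }z,t. \tag{3.1}$$

Under (S2), $\eta$ may be taken linear. Write

$$\delta(N)=N^{-1/2}+\eta(N^{-1/2}).$$

Thus $\delta(N)\to0$ under (S1), and $\delta(N)=O(N^{-1/2})$ under (S2). The function $\delta$ does not involve the carriers.

### 3.2 Fixed Carriers

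Call $x_0$ a *center* if at most half of the carriers in $R$ are less than $x_0$ and at most half of those in $L$ are greater. Any point between the groups is a center. Define

$$D_x(c)=\operatorname{ave}_R\Lambda(c(x_i-x_0))-\operatorname{ave}_L\Lambda(c(x_j-x_0)).$$

**Theorem 3.1.** *Under (S1), for every design and every center,*

$$\sup_c\big|P(\hat b-\beta\le c)-\Phi\big(\sqrt N\,D_x(c)/\sigma\big)\big|\le C\,\delta(N).$$

**Remarks.** 1) Replacing $\Lambda(u)$ by $\gamma u$ gives the usual approximation. In $D_x$, by contrast, the contribution of each carrier is bounded. This is why no condition on leverage is needed.

2) Under (S2), the order $N^{-1/2}$ is sharp whenever $\Lambda''(0)$ exists and is nonzero. With carriers $0$ on $L$ and $1$ on $R$, the centers $0$ and $1$ give $D_x(c)=\Lambda(c)$ and $D_x(c)=-\Lambda(-c)$. At $c=N^{-1/2}$ the two approximations differ by an amount of order $N^{-1/2}$, so at least one has an error that large.

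### 3.3 Random Carriers

Choose $x_0\in[Q(p_L),Q(1-p_R)]$. Let $V_L=x_0-Q(U_L)$ and $V_R=Q(U_R)-x_0$, where $U_L$ and $U_R$ are uniform on $(0,p_L)$ and $(1-p_R,1)$. Both variables are nonnegative. Define

$$D(c)=E\Lambda(cV_R)-E\Lambda(-cV_L),\qquad N_0=n/(1/p_L+1/p_R).$$

**Theorem 3.2.** *Under (S1), for every distribution of $X$ and all $n,p_L,p_R$,*

$$\sup_c\big|P(\hat b-\beta\le c)-\Phi(\kappa\sqrt n\,D(c))\big|\le C\{\delta(N_0)+E\tau\}.$$

The function $D$ is continuous and nondecreasing. Hence, for any fixed carrier distribution and fixed proportions, $\kappa\sqrt n\,D(\hat b-\beta)$ is asymptotically standard Gaussian provided $\tau\to0$ in probability. Moments enter only when $D$ is replaced by its tangent.

**Corollary 3.3.** *Fix $p_L$ and $p_R$. Assume (S2), $E\tau=O(n^{-1/2})$, and $E|X|^{1+\theta}<\infty$ for some $0<\theta\le1$. Then*

$$\sup_z\big|P\{\kappa\gamma(\mu_R-\mu_L)\sqrt n(\hat b-\beta)\le z\}-\Phi(z)\big|=O(n^{-\theta/2}).$$

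**Remark.** For $\theta<1$ the exponent cannot be raised. Take the median, Gaussian errors, and $P(|X|>x)=x^{-1-\theta'}$ for large $x$, with $\theta<\theta'<1$. For $u\ge0$ we have $\gamma u-\Lambda(u)\ge\frac12\,1\{\gamma u\ge1\}$. So $\gamma(\mu_R-\mu_L)c-D(c)$ exceeds a positive multiple of $c^{1+\theta'}$ for small $c>0$. Theorem 3.2 at $c=n^{-1/2}$ then gives an error of order at least $n^{-\theta'/2}$.

## 4. LIMIT LAWS

In this section the distribution of $X$ and the proportions $p_L,p_R$ are fixed, $\tau\to0$ in probability, and (S1) holds. A positive function $f$ *varies regularly* with index $r$ if $f(\lambda x)/f(x)\to\lambda^r$ for every $\lambda>0$, and *varies slowly* if $r=0$. The limit is $x\to\infty$ unless otherwise stated. Put

$$M(x)=E\min(V_L,x)+E\min(V_R,x).$$

If $E|X|<\infty$, then $M(x)\to\mu_R-\mu_L$. Otherwise $M(x)\to\infty$.

**Theorem 4.1.**

*(a) Suppose that $(\hat b-\beta)/a_n$ has a nondegenerate limit law for some $a_n>0$. Then the limit has distribution function*

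$$F(x)=\begin{cases}\Phi(A_+x^r),&x\ge0,\\ \Phi(-A_-|x|^r),&x<0,\end{cases} \tag{4.1}$$

*with $0<r\le1$ and $0<A_\pm<\infty$. If $r=1$, then $A_+=A_-$.*

*(b) There are constants $a_n>0$ and $d_n$ with $(\hat b-d_n)/a_n\Rightarrow\mathrm{Gau}(0,1)$ if and only if $E\min(|X|,x)$ varies slowly. In that case one may take $d_n=\beta$ and any $a_n\to0$ with*

$$\kappa\gamma\sqrt n\,a_nM(1/a_n)\to1. \tag{4.2}$$

*(c) $\sqrt n(\hat b-\beta)$ has a nondegenerate limit law if and only if $E|X|<\infty$. Otherwise it tends to zero in probability.*

*(d) Suppose that $P(|X|>x)$ varies regularly with index $-r$, where $0<r<1$, and that $P(X>x)/P(|X|>x)\to q$. If $\sqrt n\,P(|X|>1/a_n)\to1$, then $(\hat b-\beta)/a_n$ has the limit (4.1), with*

$$A_\pm=\kappa\Big(\frac{q\,m_\pm}{p_R}+\frac{(1-q)\,m_\mp}{p_L}\Big),\qquad m_\pm=\int_{\pm u>0}|u|^{-r}\,d\Lambda(u).$$

Parts (b) and (d) show that every exponent in $(0,1]$ occurs. For the usual error laws we can also say exactly when a limit exists.

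**Corollary 4.2.** *Let $p_L=p_R$, let $\Lambda$ be odd, and suppose that*

$$\int_0^\infty u^{-r+i\omega}\,d\Lambda(u)\ne0\quad\text{for all }0<r<1,\ \omega\in\mathbb R. \tag{4.3}$$

*Then $(\hat b-\beta)/a_n$ has a nondegenerate limit for some $a_n>0$ if and only if either $E\min(|X|,x)$ varies slowly, or $P(|X|>x)$ varies regularly with index in $(-1,0)$. The conditions on $\Lambda$ hold for the median with centered Gaussian, Laplace or Cauchy errors.*

The following examples use the median and $p_L=p_R=p$.

**Example 4.3.** For standard Cauchy carriers, $M(x)\sim2\log x/(\pi p)$. Part (b) gives

$$\sqrt n\,\log n\,(\hat b-\beta)\Rightarrow\mathrm{Gau}\big(0,\pi^2p/\{2g^2(0)\}\big).$$

One might instead insert the sample means of the two groups into (1.1). Since $\sum|X_i|/(n\log n)\to2/\pi$ in probability, their difference is asymptotic to $2\log n/(\pi p)$. The resulting standard error is asymptotically half the correct one.

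**Example 4.4.** Let the errors be symmetric and $P(|X|>x)\sim x^{-r}$, with $0<r<1$. The calculation for part (d) gives, with $Z$ standard Gaussian,

$$n^{1/(2r)}(\hat b-\beta)\Rightarrow\operatorname{sign}(Z)\Big(\frac{\sqrt{2p}\,|Z|}{E|\varepsilon|^{-r}}\Big)^{1/r}.$$

At $r=\frac12$ the rate is $n$, and the limit is a multiple of a $\chi^2_1$ variable with a random sign.

## A.1 PROOFS OF THEOREM 2.1 AND PROPOSITION 2.2

Fix $c$. Let $T_L=T(\varepsilon_j-cx_j:j\in L)$, and define $T_R$ similarly. These variables are independent, and

$$\{\hat b-\beta\le c\}=\{T_R\le T_L\}.$$

Put $z_L(t)=\sqrt{n_L}\Lambda_L(t)/\sigma$ and $W_L(t)=\operatorname{ave}_L|\Lambda(t+cx_j)|$, and similarly for $R$. By right continuity, $P(T_L^*\le t)=\Phi(z_L(t))$.

**1°. One group.** First,

$$|\operatorname{Var}\psi(\varepsilon-u)-\sigma^2|\le2|\Lambda(u)|. \tag{A.1}$$

In case (ii) the variance is $\frac14-\Lambda^2(u)$, so this is clear. In case (i), the difference of variances is the covariance of $\psi(\varepsilon-u)-\psi(\varepsilon)$ and $\psi(\varepsilon-u)+\psi(\varepsilon)$. The first variable has constant sign and absolute mean $|\Lambda(u)|$. The second is within $2$ of its mean. This proves (A.1).

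Let $S(t)=\sum_L\psi(\varepsilon_j-cx_j-t)$. Since $S$ is nonincreasing and right continuous, we have the inclusions, familiar from Huber (1964),

$$\{S(t)<0\}\subset\{T_L\le t\}\subset\{S(t)\le0\}.$$

The sum has mean $-n_L\Lambda_L(t)$ and variance $n_Lv^2$, where $|v^2-\sigma^2|\le2W_L(t)$. We claim that

$$|P(T_L\le t)-\Phi(z_L(t))|\le C\Big\{n_L^{-1/2}+\frac{W_L(t)}{1+|z_L(t)|}\Big\}. \tag{A.2}$$

Suppose $W_L\le\sigma^2/4$, so that $\sigma^2/2\le v^2\le3\sigma^2/2$. The centered summands are bounded by $1$, so their third absolute moments sum to at most $n_Lv^2$. By the Berry-Esseen theorem (Feller 1971, Section XVI.5), both $P(S<0)$ and $P(S\le0)$ are within $6/(v\sqrt{n_L})$ of $\Phi(z_L\sigma/v)$. By the mean value theorem, this last quantity is within $CW_L/(1+|z_L|)$ of $\Phi(z_L)$.

Suppose instead that $W_L>\sigma^2/4$. Since $\operatorname{Var}S\le n_L/4$, Chebyshev's inequality puts $P(T_L\le t)$ within $C/(1+|z_L|)$ of $1\{z_L>0\}$. The same is true of $\Phi(z_L)$. This proves (A.2), and the same bound holds for $R$.

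**2°. The ordering of the groups.** Let

$$d_L(t)=\Lambda_L(t)^-+\Lambda_L(t-)^+$$

be the distance from $0$ to the interval $[\Lambda_L(t-),\Lambda_L(t)]$. Define $d_R$ similarly. Then

$$W_R(t)\le|\Lambda_R(t)|+2d_L(t),\qquad W_L(t-)\le|\Lambda_L(t-)|+2d_R(t). \tag{A.3}$$

For $c\ge0$, each term of $\Lambda_R(t)$ is at least $\Lambda_L(t)$, and each term of $\Lambda_L(t-)$ is at most $\Lambda_R(t-)$. For $c<0$, separation or continuity shows that each term of $\Lambda_R(t)$ is at most $\Lambda_L(t-)$, and each term of $\Lambda_L(t-)$ is at least $\Lambda_R(t)$. Now average the identities $|u|=u+2u^-=-u+2u^+$ to obtain (A.3).

Since $|\Lambda_R|/(1+|z_R|)\le\sigma/\sqrt{n_R}$, and similarly for $L$, inequality (A.2) and its left limit give

$$
\begin{aligned}
|P(T_R\le t)-P(T_R^*\le t)|&\le C\{N^{-1/2}+d_L(t)\},\\
|P(T_L<t)-P(T_L^*<t)|&\le C\{N^{-1/2}+d_R(t)\}.
\end{aligned} \tag{A.4}
$$

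**3°. The distances are small where they are needed.** Let $y>0$. If $\Lambda_L(t)<-y$, Hoeffding's (1963) inequality gives

$$P(T_L\le t)\le P(S(t)\le0)\le e^{-2n_Ly^2}.$$

If $\Lambda_L(t-)>y$, it gives $P(T_L>t)\le e^{-2n_Ly^2}$. Each of these two sets of $t$ is empty or an open half-line. Letting $t$ tend to their endpoints, we find

$$P\{d_L(T_L)>y\}\le2e^{-2n_Ly^2},\qquad\text{so}\qquad E\,d_L(T_L)\le CN^{-1/2}.$$

If $T_R^*$ is finite, then $\sigma Z_2/\sqrt{n_R}$ lies in $[\Lambda_R(T_R^*-),\Lambda_R(T_R^*)]$. Hence $d_R(T_R^*)\le\sigma|Z_2|/\sqrt{n_R}$.

Finally, $|\psi(\pm\infty)|\ge\sigma^2$. This is immediate in case (ii). In case (i) it holds because a centered variable in $[-a,1-a]$ has variance at most $a(1-a)$. Therefore

$$P(|T_R^*|=\infty)\le2\Phi(-\sigma\sqrt{n_R})\le CN^{-1/2}.$$

**4°. Conclusion.** Take $Z_1,Z_2$ independent of the errors, and write

$$P(T_R\le T_L)-\Pi(c)=\{P(T_R\le T_L)-P(T_R^*\le T_L)\}+\{P(T_L^*<T_R^*)-P(T_L<T_R^*)\}.$$

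Condition on $T_L$ in the first difference and on $T_R^*$ in the second. By (A.4) and 3°, each is at most $CN^{-1/2}$ in absolute value. This proves Theorem 2.1. ∎

**Proof of Proposition 2.2.** Let $e_n=n^{-1/(2s)}$. Then $\sqrt n\,\Lambda(e_nz)\to\Lambda_0(z)$, and the left side is bounded in absolute value by a constant times $|z|^s$. By dominated convergence,

$$n^{-1}\sum_{i=1}^n\big|\sqrt n\,\Lambda(e_n(t+cX_i))-\Lambda_0(t+cX_i)\big|\to0$$

in mean. If $Q_n$ is the empirical quantile function, the strong law and Scheffé's lemma give $\Lambda_0(t+cQ_n)\to\Lambda_0(t+cQ)$ in $L^1(0,1)$ almost surely.

Apply (A.2), which did not use separation, conditionally on the carriers and with $(e_nt,e_nc)$ in place of $(t,c)$. In probability, $W_L\to0$ and

$$z_L\to\frac1{\sigma\sqrt{p_L}}\int_0^{p_L}\Lambda_0(t+cQ(w))\,dw.$$

This limit is a continuous increasing bijection of the line. So the conditional distribution function of $T_L/e_n$ converges in probability, uniformly, to the continuous distribution function of $t_L$. The same holds on the right, and conditional independence completes the proof. ∎

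## A.2 PROOF OF THEOREM 3.1

**1°. The modulus $\eta$.** Under (S1), monotonicity and boundedness give positive constants $K_1,K_2$ with

$$K_1\min(|u|,1)\le|\Lambda(u)|\le K_2\min(|u|,1). \tag{A.5}$$

For $t\ne0$, consider the ratio of the left side of (3.1) to $\gamma|t|+|\Lambda(z)|$. It is bounded, by (A.5).

Given $e>0$, choose $z_0\le1$ such that $|\Lambda(u)-\gamma u|\le e|u|$ for $|u|\le2z_0$. If $|z|,|t|\le z_0$, the numerator is at most $e(2|z|+|t|)$, so the ratio is at most a fixed multiple of $e$. If $|z|>z_0$, the denominator is at least $K_1z_0$, and the numerator tends to zero with $t$ by uniform continuity. Thus the supremum of the ratio over all $z$ and $0<\gamma|t|\le s$ tends to zero with $s$. Its least concave majorant serves as $\eta$.

Under (S2), $\Lambda$ is Lipschitz and $|\Lambda'(u)-\gamma|\le(K/K_1)|\Lambda(u)|$ almost everywhere. Integrating from $z$ to $z+t$ gives (3.1) with a linear $\eta$.

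**2°. Use of the center.** Translating the carriers does not change $\hat b$, so let $x_0=0$. We show that

$$W:=W_L(0)+W_R(0)\le3\operatorname{sign}(c)D_x(c). \tag{A.6}$$

The numbers $f_i=\operatorname{sign}(c)\Lambda(cx_i)$ are nondecreasing in $x_i$ and have the sign of $x_i$. If $0$ lies between the groups, then $W=\operatorname{sign}(c)D_x(c)$.

Otherwise suppose, by symmetry, that some carrier in $R$ is negative. Then all carriers in $L$ are negative, and $f_i\ge-W_L(0)$ for every $i\in R$. At most half of these $f_i$ are negative, so $\operatorname{ave}_Rf_i^-\le W_L(0)/2$. Hence

$$\operatorname{sign}(c)D_x(c)\ge\operatorname{ave}_Rf_i^++\tfrac12W_L(0),\qquad W\le\operatorname{ave}_Rf_i^++\tfrac32W_L(0),$$

and (A.6) follows.

**3°. Comparison with a half-plane.** Write $\delta=\delta(N)$ and

$$a=\sqrt N D_x(c)/\sigma,\qquad \zeta_L=\sigma Z_1/\sqrt{n_L},\qquad \zeta_R=\sigma Z_2/\sqrt{n_R}.$$

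The variable $Z=\sqrt N(\zeta_R-\zeta_L)/\sigma$ is standard Gaussian. Moreover $\rho^2:=Z_1^2+Z_2^2=Z^2+Z'^2$, where $Z'$ is standard Gaussian and independent of $Z$.

Define $t$ by $2\gamma t=\zeta_L+\zeta_R-\Lambda_L(0)-\Lambda_R(0)$, and put $\Delta=\sigma(a-Z)/(2\sqrt N)$. Averaging (3.1) gives

$$\Lambda_L(t)=\zeta_L-\Delta+e_L,\qquad\Lambda_R(t)=\zeta_R+\Delta+e_R,$$

where $|e_L|,|e_R|\le e:=\eta(\gamma|t|)(\gamma|t|+W)$. If $\Delta>e$, then $T_R^*\le t<T_L^*$. If $\Delta<-e$, then $T_L^*\le t<T_R^*$. So the events $\{T_R^*\le T_L^*\}$ and $\{Z\le a\}$ can differ only when $|\Delta|\le e$.

Let $Y=1+\rho+|a|$. We have $|\zeta_L|+|\zeta_R|\le\sigma\rho/\sqrt N$, and $W\le3\sigma|a|/\sqrt N$ by (A.6). Therefore

$$\gamma|t|\le Y/\sqrt N,\qquad\gamma|t|+W\le5\sigma Y/\sqrt N.$$

Concavity gives $\eta(Y/\sqrt N)\le Y\delta$. Consequently

$$|\Pi(c)-\Phi(a)|\le P(|Z-a|\le10\,\delta Y^2). \tag{A.7}$$

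**4°. Conclusion.** We may assume $90\sqrt\delta\le1$, since otherwise the theorem is trivial. Suppose first that $|a|\le\delta^{-1/4}$. The event $\rho>\delta^{-1/4}$ has probability $\exp(-\delta^{-1/2}/2)\le C\delta$. Outside it, the inequality in (A.7) forces $|Z-a|\le1$, and hence $Y\le2+2|a|+|Z'|$. Conditioning on $Z'$, we bound (A.7) by

$$C\delta+20\,\delta\,E(2+2|a|+|Z'|)^2\sup_{|z-a|\le1}\varphi(z)\le C\delta,$$

where $\varphi=\Phi'$. Theorem 2.1 now gives the result for such $c$.

Suppose next that $a>\delta^{-1/4}$. Then $c>0$ by (A.6). Since $D_x$ is continuous and vanishes at $0$, some $c'\in(0,c)$ has $\sqrt ND_x(c')/\sigma=\delta^{-1/4}$. Thus

$$P(\hat b-\beta\le c)\ge P(\hat b-\beta\le c')\ge1-C\delta,$$

and also $\Phi(a)\ge1-C\delta$. The case $a<-\delta^{-1/4}$ is symmetric. ∎

## A.3 PROOFS OF THEOREM 3.2 AND COROLLARY 3.3

Assume $N_0\ge1$, since otherwise the bound is trivial. Represent $X_i=Q(U_i)$ with independent uniform $U_i$. The conditional law of $\hat b$ depends only on the carrier values in each group, so we may form the groups by ordering the $U_i$.

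Fix $c$ and put $f(w)=\operatorname{sign}(c)\Lambda(c(Q(w)-x_0))$. This function is nondecreasing and bounded by $1$ in absolute value. It is nonpositive on $(0,p_L]$ and nonnegative on $[1-p_R,1)$. Let $h_L$ and $h_R$ be the averages of $|f|$ over these intervals, so that $H:=h_L+h_R=|D(c)|$. Monotonicity gives

$$-2h_L\le f(w)\le2h_R\qquad\text{for }p_L/2\le w\le1-p_R/2. \tag{A.8}$$

**1°. A good event.** Let $J_R=\#\{i:U_i>1-p_R\}$ and $J_L=\#\{i:U_i\le p_L\}$. Let $\mathcal E$ be the event that $\tau\le\frac14$,

$$J_R\ge\tfrac58np_R,\qquad\#\{i:U_i>1-p_R/2\}\le\tfrac34np_R,$$

and the two corresponding inequalities hold on the left. By the Markov and Chebyshev inequalities,

$$P(\mathcal E^c)\le4E\tau+C/N_0.$$

On $\mathcal E$ we have $J_R\ge n_R/2$ and $J_L\ge n_L/2$, so $x_0$ is a center. Also $N/N_0=1+O(\tau)$ and $\delta(N)\le C\delta(N_0)$. Theorem 3.1 therefore applies conditionally on the carriers. It remains to replace $D_X$ by $D$.

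**2°. Expansion of the group averages.** Put $s=f(1-p_R)$, so that $0\le s\le h_R$, and define

$$\xi_R=\frac1{np_R}\sum_{i:\,U_i>1-p_R}\{f(U_i)-s\}-(h_R-s).$$

This variable has mean zero. Since $(f-s)^2\le f$ on $(1-p_R,1)$, its variance is at most $h_R/(np_R)$.

The sets $R$ and $\{i:U_i>1-p_R\}$ are nested and differ in $|J_R-n_R|$ indices. On $\mathcal E$, each such index has $p_L/2\le U_i\le1-p_R/2$, and hence $|f(U_i)-s|\le2H$ by (A.8). Thus, on $\mathcal E$,

$$\operatorname{ave}_Rf(U_i)=s+\frac{np_R}{n_R}(h_R-s+\xi_R)+O\Big(\frac{H|J_R-n_R|}{n_R}\Big)=h_R+\xi_R+O\big(\tau|\xi_R|+H(\tau+\omega)\big).$$

Here the implied constants are absolute, and

$$\omega=|J_L/(np_L)-1|+|J_R/(np_R)-1|,\qquad E\omega^2\le2/N_0.$$

The same argument gives an expansion of $-\operatorname{ave}_Lf(U_j)$ about $h_L+\xi_L$.

Put $a=\sqrt{N_0}H/\sigma$, $\xi=\sqrt{N_0}(\xi_L+\xi_R)/\sigma$ and $\bar\xi=\sqrt{N_0}(|\xi_L|+|\xi_R|)/\sigma$. Then $E\xi=0$ and $E\bar\xi^2\le CaN_0^{-1/2}$. On $\mathcal E$,

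$$\operatorname{sign}(c)\sqrt N D_X(c)/\sigma=a+\xi+\xi',\qquad|\xi'|\le C\{\tau\bar\xi+a(\tau+\omega)\}.$$

Set $\xi'=0$ off $\mathcal E$, and let $\epsilon_0=N_0^{-1/2}+E\tau$. Using $\tau\le1$ and $\tau\bar\xi\le\tau+\bar\xi^2$, we obtain

$$|E(\xi+\xi')|\le C(1+a)\epsilon_0,\qquad E(\xi+\xi')^2\le C(1+a)^2\epsilon_0.$$

**3°. Conclusion.** For $a\ge0$ and all real $z$,

$$|\Phi(a+z)-\Phi(a)-z\varphi(a)|\le Cz^2/(1+a)^2.$$

For $|z|\le(1+a)/2$ this follows from Taylor's theorem. Otherwise, bound the left side by $1+|z|\varphi(a)$.

Taking $z=\xi+\xi'$ gives $|E\Phi(a+\xi+\xi')-\Phi(a)|\le C\epsilon_0$. Since $\sqrt{N_0}/\sigma=\kappa\sqrt n$, this and 1° prove Theorem 3.2. For $c<0$, use $\Phi(-z)=1-\Phi(z)$. ∎

**Proof of Corollary 3.3.** Under (S2), $|\Lambda(u)-\gamma u|$ is at most a constant times $|u|^{1+\theta}$. Hence $D(c)=\gamma(\mu_R-\mu_L)c+O(|c|^{1+\theta})$.

Put $z=\kappa\gamma(\mu_R-\mu_L)\sqrt n\,c$. For $|c|$ below a fixed $c_0$, we have $\kappa\sqrt nD(c)=z(1+e)$, where $|e|\le\frac12$ and $|e|=O(|z|^\theta n^{-\theta/2})$. Therefore, uniformly in such $c$,

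$$|\Phi(z(1+e))-\Phi(z)|\le|ez|\varphi(z/2)=O(n^{-\theta/2}).$$

For $|c|\ge c_0$, both normal probabilities are exponentially close to $1\{c>0\}$, because $D$ is monotone. Now apply Theorem 3.2. ∎

## A.4 PROOFS OF THEOREM 4.1 AND COROLLARY 4.2

Translating $X$ does not affect the stated conditions. It preserves the regular variation and balance of the tails, and it changes $E\min(|X|,x)$ by a bounded amount. That change is negligible if $E|X|=\infty$, while slow variation is automatic if $E|X|<\infty$. So take $x_0=0$.

Let $\nu$ be the sum of the laws of $V_L$ and $V_R$, and let $\bar\nu(x)=\nu(x,\infty)$. Then $M(x)=\int_0^x\bar\nu$, and for large $x$,

$$P(V_R>x)=P(X>x)/p_R,\qquad P(V_L>x)=P(X<-x)/p_L.$$

A positive nondecreasing $f$ varies slowly exactly when $f(2x)-f(x)=o(f(x))$. Hence $M$ varies slowly if and only if $E\min(|X|,x)$ does.

By Theorem 3.2 and (A.5),

$$P(\hat b-\beta\le c)=\Phi(\kappa\sqrt nD(c))+o(1)\quad\text{uniformly in }c, \tag{A.9}$$

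$$K_1cM(1/c)\le|D(\pm c)|\le K_2cM(1/c)\qquad(c>0). \tag{A.10}$$

The function $cM(1/c)=\int\min(cv,1)\,\nu(dv)$ is positive, nondecreasing and concave, and it tends to $0$ as $c\downarrow0$.

**Lemma A.1.** *If $M$ varies slowly, then $D(c)\sim\gamma cM(1/|c|)$ as $c\to0$. Conversely, if $\ell(c)=\{D(c)-D(-c)\}/c$ varies slowly as $c\downarrow0$, then $M$ varies slowly.*

**Proof.** Given $e>0$, there are $u_0,K>0$ such that, for $u\ge0$,

$$\big||\Lambda(\pm u)|-\gamma\min(u,1)\big|\le e\min(u,1)+K\,1\{u>u_0\}.$$

So for $c>0$, $|D(\pm c)|$ differs from $\gamma cM(1/c)$ by at most $ecM(1/c)+K\bar\nu(u_0/c)$. If $M$ varies slowly, then

$$y\bar\nu(y)\le2\{M(y)-M(y/2)\}=o(M(y)).$$

This proves the first assertion.

For the converse, write

$$\ell(c)=\int k(cv)\,v\,\nu(dv),\qquad k(u)=\{\Lambda(u)-\Lambda(-u)\}/u.$$

We have $0\le k(u)\le2K_2\min(1,1/u)$ and $k(0+)=2\gamma$. Let $m(x)=\int_{[0,x]}v\,\nu(dv)$. Given $e>0$, choose $u_0\le1$ such that $|k-2\gamma|\le e$ on $(0,u_0]$. Then

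$$\ell(u_0/x)\ge(2\gamma-e)\,m(x). \tag{A.11}$$

For a bound in the other direction, average the kernel. For $\lambda>1$ and $u>0$,

$$\frac1{\log\lambda}\int_1^\lambda k(su)\frac{ds}s\le(2\gamma+e)1\{u\le1\}+\frac{2K_2}{\log\lambda}\int_{\max(u,u_0)}^\infty\min(1,1/w)\frac{dw}w.$$

For a sufficiently large fixed $\lambda$, the last term is at most $e\min(1,1/u)$ for all $u$. Integrating against $v\,\nu(dv)$ with $u=v/x$ gives

$$\frac1{\log\lambda}\int_1^\lambda\ell(s/x)\frac{ds}s\le(2\gamma+e)\,m(x)+eM(x). \tag{A.12}$$

Divide (A.11) and (A.12) by $\ell(1/x)$, which is at least $2K_1M(x)$ by (A.10). Slow variation of $\ell$, with Fatou's lemma on the left of (A.12), shows on letting $e\downarrow0$ that $2\gamma\,m(x)\sim\ell(1/x)$. Thus $m$ varies slowly. Finally,

$$x\bar\nu(x)\le\sum_{j\ge0}2^{-j}\{m(2^{j+1}x)-m(2^jx)\}=o(m(x)).$$

The last step uses dominated convergence, since $m(2y)\le\frac32m(y)$ for large $y$. Hence $M(x)=m(x)+x\bar\nu(x)\sim m(x)$. ∎

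**Part (a).** By (A.9), at every continuity point $x$ of the limit $F$,

$$\kappa\sqrt nD(a_nx)\to\chi(x):=\Phi^{-1}(F(x))\in[-\infty,\infty].$$

For fixed nonzero $x$ and $x'$, (A.10) and concavity bound $|D(a_nx)/D(a_nx')|$ away from $0$ and $\infty$. So on the nonzero continuity points, $\chi$ is either always infinite, or always zero, or always finite and nonzero. The first case makes $F$ degenerate, and the second makes $F\equiv\frac12$. Thus the third holds, and $a_n\to0$.

We use Lemma 3 of Feller (1971, Section VIII.8). It states that if $f$ is monotone, $x_n\to\infty$, $\lambda_{n+1}/\lambda_n\to1$, and $\lambda_nf(x_ny)$ has a finite positive limit for a dense set of $y>0$, then $f$ varies regularly and the limit is a multiple of a power of $y$.

Apply this with $\lambda_n=\sqrt n$ to $D(1/y)$ and to $-D(-1/y)$. Both $D(c)$ and $-D(-c)$ then vary regularly as $c\downarrow0$. By (A.10) they have the same index $r$, and concavity gives $r\le1$. Also $r>0$, because $F$ is a proper distribution function. This gives (4.1).

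If $r=1$, then $\ell$ varies slowly. Lemma A.1 shows that $M$ varies slowly and that $D(c)\sim-D(-c)$. Hence $A_+=A_-$.

**Part (b).** Suppose that $M$ varies slowly. Sequences satisfying (4.2) exist by continuity of $cM(1/c)$. For any such sequence, Lemma A.1 gives $\kappa\sqrt nD(a_nx)\to x$, and (A.9) gives normality.

Conversely, suppose that $(\hat b-d_n)/a_n\Rightarrow\mathrm{Gau}(0,1)$. By (A.9), $P(\hat b\le\beta)\to\frac12$, so $(d_n-\beta)/a_n\to0$. Part (a) now applies with $r=1$, and its proof showed that $M$ varies slowly.

**Part (c).** If $E|X|<\infty$, apply (b), using $M(x)\to\mu_R-\mu_L>0$. Otherwise, for each $x\ne0$,

$$\sqrt n\,|D(x/\sqrt n)|\ge K_1|x|M(\sqrt n/|x|)\to\infty.$$

By (A.9), $\sqrt n(\hat b-\beta)\to0$ in probability.

**Part (d).** This is the calculation in Breiman's (1965) lemma on products. For $c>0$,

$$D(c)=\int_0^\infty P(V_R>u/c)\,d\Lambda(u)+\int_{-\infty}^0P(V_L>|u|/c)\,d\Lambda(u).$$

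After division by $P(|X|>1/c)$, the integrands tend to $q|u|^{-r}/p_R$ and $(1-q)|u|^{-r}/p_L$ as $c\downarrow0$.

Choose $r<r'<1$. For small $c$, both ratios are at most a constant times $\max(1,|u|^{-r'})$. When $|u|/c$ exceeds a fixed level, this follows from Potter's bounds (Bingham, Goldie and Teugels 1987, Theorem 1.5.6). Below that level, it follows from $P(|X|>1/c)\ge c^{r'}$. The dominating function is $d\Lambda$-integrable by (A.5). Therefore

$$\kappa D(c)\sim A_+P(|X|>1/c).$$

The same argument gives $-\kappa D(-c)\sim A_-P(|X|>1/c)$. Now apply (A.9). ∎

**Proof of Corollary 4.2.** Here $D$ is odd, and for $c>0$,

$$D(c)=\int_0^\infty\bar\nu(u/c)\,d\Lambda(u).$$

For large $x$, $\bar\nu(x)=P(|X|>x)/p_L$. Sufficiency follows from part (b) and the argument for part (d). That argument now needs no balance between the two tails.

For necessity, let $r$ be the exponent in (4.1). If $r=1$, part (b) applies. If $r<1$, then $D(1/x)$ varies regularly with index $-r$. Moreover $D(1/x)=P(VY>x)$, where $V$ has law $\nu/2$, the variable $1/Y$ has distribution function $2\Lambda$ on $(0,\infty)$, and $V$ and $Y$ are independent.

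We use the following case of Theorem 2.3 and Remark 2.4 of Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009). Let $V\ge0$ and $Y>0$ be independent. Suppose that $EY^{r+e}<\infty$ for some $e>0$ and that $EY^{r+i\omega}\ne0$ for all real $\omega$. If the tail of $VY$ varies regularly with index $-r$, then so does the tail of $V$.

The two hypotheses on $Y$ follow from (A.5) and (4.3). So $P(|X|>x)$ varies regularly with index $-r$.

For the median, the integral in (4.3) is $\frac12E|\varepsilon|^z$ with $z=-r+i\omega$. For standard Gaussian, Laplace and Cauchy errors, $E|\varepsilon|^z$ equals

$$2^{z/2}\Gamma((z+1)/2)/\sqrt\pi,\qquad\Gamma(z+1),\qquad1/\cos(\pi z/2),$$

respectively. None of these vanishes, and a change of scale only multiplies them by a nonzero factor. ∎
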